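\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathfrak{D}_{R,d}}
\DeclareMathOperator{\ERT}{ERT}
\DeclareMathOperator{\SERT}{SERT}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\newcommand{\fERT}{\lfloor\ERT\rfloor}
\newcommand{\cERT}{\lceil\ERT\rceil}
\newcommand{\lD}{\underline{\Delta}}
\newcommand{\uD}{\overline{\Delta}}

\begin{document}

\title{\textbf{Invertibility and Non-Invertibility of the Euler-Radon Transform on Grayscale Images}}
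\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Euler-Radon transform (ERT) records the Euler integrals of a grayscale image over all half-spaces. Meng et al.\ proved that it is injective on images with finitely many gray levels, and left open whether it is injective on all bounded, compactly supported definable images in $\R^d$. We show that this holds if and only if $d=1$. For $d\ge2$, every nonzero $C^1$ image shares its ERT with other $C^1$ images. For $d\ge3$, there is a nonzero continuous, sign-changing image whose ERT vanishes, so that no image is determined by its ERT within the full class. In the positive direction, we extend injectivity, in every dimension, to sums of a piecewise-constant image and an image whose superlevel sets are polyhedral with facet directions from one finite set. Images of the second kind include all piecewise-affine images on polyhedral meshes, and we give an inversion formula for them.\footnote{\textbf{Keywords:} Euler calculus; Legendre duality; o-minimal structures; topological tomography.\\
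\textbf{Abbreviations:} d.c., difference of convex; ECT, Euler characteristic transform; ERT, Euler-Radon transform; LECT, lifted ECT; MEC, marginal Euler curve; SELECT, super LECT; SERT, smooth ERT.}
\end{abstract}

\section{Introduction}

A scanner assigns an intensity to each location in a specimen, and the statistical analysis of the scan usually begins by replacing this field with a summary. It matters whether two different images can have the same summary, because no later test can separate them. For binary images, the Euler characteristic transform (ECT) is a summary that loses nothing: it determines a compact definable shape \citep{turner2014,ghrist2018,curry2022}.

\citet{meng2023} extended the ECT to grayscale images by means of the real-valued Euler integral of \citet{baryshnikov2010}. Their Euler-Radon transform (ERT) and its smooth version (SERT) are defined on a class $\D$ of bounded definable functions supported in a ball of $\R^d$. Theorem 3.5 of that paper states that the ERT is injective on the subclass $\D^{pc}$ of images with finitely many values. Injectivity on $\D$ is posed there as an open problem. The difficulty is that the real-valued Euler integral is not linear and has no Fubini theorem. In particular, the theorem does not cover an image obtained by linear interpolation of pixel intensities.

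This paper enlarges the class on which the ERT is injective and answers the open problem. Our contributions are the following.
\begin{enumerate}
\item We prove that the ERT and the SERT are injective on sums of a piecewise-constant image and a \emph{faceted} image, that is, an image whose superlevel sets are polyhedral with facet directions from one finite set (Theorem \ref{thm:inv}). Piecewise-affine images on polyhedral meshes are faceted, with or without jumps. The two images being compared need not share a mesh. A faceted image is recovered at every point by a formula that is linear in the data.

\item For $d\ge2$, we show that an image can be changed, without changing its ERT, near any regular $C^2$ point where its level set has nonzero Gauss--Kronecker curvature (Theorem \ref{thm:curved}). Hence no nonzero $C^1$ image is determined by its ERT, even among $C^1$ images with the same set of values. Injectivity also fails on $C^k$ images for every finite $k$.

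\item For $d\ge3$, we construct a nonzero continuous semialgebraic image, taking both signs, whose ERT is identically zero (Theorem \ref{thm:null}). In these dimensions every element of $\D$, even a binary image, shares its ERT with an infinite-dimensional family of elements of $\D$.
\end{enumerate}
It follows that the ERT is injective on $\D$ exactly when $d=1$.

Section \ref{sec:earlier} reviews earlier work. Section \ref{sec:main} fixes the notation and states the results. Section \ref{sec:other} draws consequences for related transforms, and Section \ref{sec:example} works through the inversion formula in an example. Section \ref{sec:discussion} lists what remains open. The theorems are proved in Appendix \ref{app}.

\section{Earlier Inversion Results}\label{sec:earlier}

Injectivity results for Euler transforms mostly descend from the inversion formulas of \citet{khovanskii1993} for polytopes and of \citet{schapira1995} for constructible functions. \citet{ghrist2018} and \citet{curry2022} applied Schapira's formula to the ECT, and \citet{jiang2020} proved injectivity for weighted simplicial complexes. \citet{ji2023inj} described the failure of injectivity without compact support. All of these results concern functions with finitely many values.

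Less is known for a continuum of values. \citet{matsui2014} obtained a formula of Schapira type for real-valued definable functions under additional assumptions. \citet[Proposition C.1]{meng2023} invert the ERT on those images for which a certain exchange of Euler integrals is valid. \citet{ji2023} proved that the ERT is right continuous in its height variable, which removes the extra hypothesis from the SERT part of the theorem of Meng et al.

Injectivity can also be secured by keeping more data. The lifted transforms LECT and SELECT of \citet{kirveslahti2023} retain the gray level as a further variable, and they are injective on definable functions. \citet{alesker2010} has an inversion formula for an Euler-characteristic Radon transform of smooth valuations, whose output is a valuation rather than a function. We know of no earlier pair of distinct images in $\D$ with the same ERT.

\section{Invertibility of the Euler-Radon Transform}\label{sec:main}

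\subsection{Outline}

This subsection is informal. The Euler integral of a Morse function is a signed sum of critical values \citep[Corollary 5]{baryshnikov2010}. For the integral over a half-space, the terms that vary continuously come from the points where the bounding hyperplane touches a level set.

If the level sets are polyhedral, the contacts occur at vertices, and these stay in place when the hyperplane is tilted slightly. The ERT then agrees, over an open set of directions, with the half-space masses of an ordinary measure, and classical tomography applies. If a level set is curved, one contact can instead be split into three with the same signed sum. In three dimensions there is even room to insert many thin columns of new contacts, enough to cancel the transform of a whole image.

The proofs borrow several ideas. Indices at vertices go back to \citet{banchoff1967}, and their constancy on chambers of directions is used for the ECT by \citet{curry2022}. Analytic continuation from an open set of directions is standard in limited-angle tomography \citep{natterer1986}. The splitting of a contact uses the Legendre transformation and a fold shaped like the wrinkles of \citet{eliashberg1997}. The calculus of differences of convex functions is due to \citet{hartman1959}.

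\subsection{Euler Calculus and the ERT}

\paragraph*{Definable Sets.} Fix an o-minimal structure containing the semialgebraic sets, and let $\chi$ be its Euler characteristic. We use the monotonicity theorem, $C^k$ cell decomposition, and the following facts \citep{dries1998}. In a definable family of sets, $\chi$ is a definable function of the parameter with finitely many values. On definable functions with finitely many values, $\int\cdot\,d\chi$ is linear and satisfies the Fubini theorem. A nonempty definable convex set has $\chi=1$ if it is compact, and $\chi=(-1)^k$ if it is open in $\R^k$. A half-open interval has $\chi=0$. A definable $C^1$ function has finitely many critical values, since it is constant on each $C^1$ cell of its critical set.

\paragraph*{Real-Valued Integrands.} Let $g$ be a bounded definable function on a bounded definable set $X$. By \citet[Proposition 2]{baryshnikov2010}, its floor and ceiling integrals are
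\begin{align}\label{eq:levels}
\begin{aligned}
\int_X g\,\lfloor d\chi\rfloor&=\int_\R\Big(\chi(X\cap\{g\ge s\})-\one_{\{s<0\}}\,\chi(X)\Big)\,ds,\\
\int_X g\,\lceil d\chi\rceil&=\int_\R\Big(\chi(X\cap\{g> s\})-\one_{\{s<0\}}\,\chi(X)\Big)\,ds.
\end{aligned}
\end{align}
Their mean is written $\int_X g\,[d\chi]$. By Eq.~\eqref{eq:levels}, all three integrals are additive over partitions of $X$, invariant under affine changes of coordinates, and positively homogeneous. Adding a constant $a$ to $g$ adds $a\chi(X)$. Consequently, adding a definable function $h$ with finitely many values adds $\int_Xh\,d\chi$. Finally, $\int_X(-g)\lfloor d\chi\rfloor=-\int_Xg\,\lceil d\chi\rceil$, so the mean is homogeneous for all real scalars.

\paragraph*{Definition of the ERT and SERT.} An \textbf{image} is a bounded definable function on $\R^d$ whose support is a compact subset of the open ball of radius $R$ about the origin. The images form the class $\D$, and those with finitely many values form $\D^{pc}$. For a closed half-space $H$, put
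\[
\ERT(g)(H):=\int_Hg\,[d\chi],
\]
where $H$ may be intersected with any bounded definable set containing $\supp g$. The floor and ceiling integrals define $\fERT$ and $\cERT$ in the same way.

\citet{meng2023} write $\ERT(g)(\nu,t)$ for the value at $H=\{x\cdot\nu\le t-R\}$, where $\nu\in\Sp^{d-1}$, $t\in[0,T]$ and $T=2R$. The remaining half-spaces carry no further information. The value $\ERT(g)(\nu,T)$ is the total integral of $g$, whatever $\nu$ is. They also define
\[
\SERT(g)(\nu,t):=\int_0^t\ERT(g)(\nu,\tau)\,d\tau-\frac tT\int_0^T\ERT(g)(\nu,\tau)\,d\tau.
\]
For $g\in\D$, the function $t\mapsto\ERT(g)(\nu,t)$ is right continuous \citep[Theorem 3.8]{ji2023}. Therefore $\ERT(g)$ and $\SERT(g)$ determine each other \citep[Theorem 3.4]{meng2023}.

\subsection{Inversion for Faceted Images}

\begin{definition}
Let $A=-A$ be a finite set of unit vectors spanning $\R^d$. A set is \textbf{$A$-polyhedral} if it is a finite Boolean combination of half-spaces $\{x\cdot a\le b\}$ with $a\in A$ and $b\in\R$. An image $f$ is \textbf{faceted} if there is one such $A$ for which $\{f\ge s\}$ and $\{f>s\}$ are $A$-polyhedral for all $s$. The faceted images form the class $\D^{f}$.
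\end{definition}

\noindent Suppose that $\R^d$ is partitioned into finitely many polyhedral cells $P$, of any dimensions, and that an image equals $\psi_P(x\cdot a_P)$ on $P$, with $\psi_P$ definable. The superlevel sets of $\psi_P$ are finite unions of points and intervals, so the image is faceted. This covers the images that are affine on each cell. It also shows that $\mathfrak{D}_{R,1}^f=\mathfrak{D}_{R,1}$.

Remove from $\Sp^{d-1}$ all linear hyperplanes spanned by subsets of $A$, and call the components of the remainder \textbf{chambers}. Choose a partition of $\Sp^{d-1}$ into semialgebraic sets $S_C$, one for each chamber $C$, with $C\subseteq S_C\subseteq\overline C$. Define the bounded integer-valued kernels
\[
\kappa_C(z):=\chi\big(\{\nu\in S_C:\ z\cdot\nu<0\}\big),\qquad z\in\R^d .
\]

\begin{theorem}\label{thm:inv}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] Let $f\in\D^f$ have direction set $A$. For each chamber $C$ there is a unique compactly supported finite signed measure $\mu_C$ on $\R^d$ such that
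\begin{equation}\label{eq:mass}
\ERT(f)(\{x\cdot\nu\le\tau\})=\mu_C(\{x\cdot\nu\le\tau\})\qquad\text{for all }\nu\in\overline C,\ \tau\in\R.
\end{equation}
It is determined by the directions in any nonempty open subset of $C$. For every $x\in\R^d$,
\begin{equation}\label{eq:inversion}
f(x)=\ERT(f)(\nu,T)+(-1)^d\sum_C\int_{\R^d}\kappa_C(x-z)\,d\mu_C(z).
\end{equation}
\item[(ii)] The ERT and the SERT are injective on $\D^{pc}+\D^f=\{h+f:\ h\in\D^{pc},\ f\in\D^f\}$.
\end{enumerate}
The statements about the ERT also hold for $\fERT$ and for $\cERT$.
\end{theorem}

\noindent See Appendix \ref{app:inv} for the proof. The summand $h$ may jump across arbitrary definable sets, so part (ii) contains Theorem 3.5 of \citet{meng2023}.

\subsection{Failure of Invertibility}

\paragraph*{Images with Curved Level Sets.} The flat level sets in Theorem \ref{thm:inv} should be contrasted with the following local condition.

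\begin{definition}
Let $d\ge2$. A point $p$ is a \textbf{curved point} of $g$ if $g$ is $C^2$ near $p$, $\nabla g(p)\ne0$, and $\Hess g(p)$ is nondegenerate on the hyperplane $\nabla g(p)^\perp$.
\end{definition}

\begin{theorem}\label{thm:curved}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] Let $p$ be a curved point of $g\in\D$, let $U$ be a neighborhood of $p$, and let $\eta>0$. There is an image $\tilde g\ne g$ such that
\begin{equation}\label{eq:same}
\fERT(\tilde g)=\fERT(g),\qquad\cERT(\tilde g)=\cERT(g),\qquad\ERT(\tilde g)=\ERT(g).
\end{equation}
Moreover, $\tilde g$ has the same set of values as $g$, and $\tilde g-g$ is a $C^1$ function supported in $U$ with $C^1$ norm less than $\eta$.
\item[(ii)] Every nonzero $C^1$ image has a curved point.
\item[(iii)] For every finite $k$, Eq.~\eqref{eq:same} holds for some pair of distinct semialgebraic $C^k$ images with values in $[0,1]$.
\end{enumerate}
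\end{theorem}

\noindent See Appendix \ref{app:curved} for the proof.

\paragraph*{Images with Vanishing ERT.} From dimension three onward, non-uniqueness requires no hypothesis on the image.

\begin{theorem}\label{thm:null}
Let $d\ge3$.
\begin{enumerate}
\item[(i)] Every open ball in $\R^d$ contains the support of a nonzero continuous semialgebraic function $\rho$ with $\int_H\rho\,[d\chi]=0$ for all closed half-spaces $H$.
\item[(ii)] For every $g\in\D$ there is an infinite-dimensional vector space of continuous images $\rho$ such that $\ERT(g+\rho)=\ERT(g)$.
\end{enumerate}
\end{theorem}

\noindent See Appendix \ref{app:null} for the proof. The function constructed there takes both signs, as the definition of $\D$ allows. Since $\mathfrak{D}_{R,1}^f=\mathfrak{D}_{R,1}$, Theorems \ref{thm:inv} and \ref{thm:curved} answer the open problem.

\begin{corollary}
The ERT is injective on $\D$ if and only if $d=1$. The same is true of the SERT.
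\end{corollary}

\section{Consequences for Existing Frameworks}\label{sec:other}

\paragraph*{MEC, LECT and SELECT.} For $g\ge0$, the marginal Euler curves (MEC) of \citet{kirveslahti2023} are obtained by integrating the SELECT over the positive gray levels, and they coincide with $\fERT(g)$. By Theorem \ref{thm:inv}, this integration loses nothing within the class of nonnegative piecewise-affine images on polyhedral meshes. By Theorem \ref{thm:curved}, it destroys uniqueness for every nonzero nonnegative $C^1$ image when $d\ge2$.

\paragraph*{The Dual Transform.} Theorem \ref{thm:inv} is not an instance of the ``Fubini condition'' of \citet[Proposition C.1]{meng2023}. To see this, let $d=1$ and let $g$ be continuous. The integral of $g$ over $[a,b]$ with respect to $[d\chi]$ is $(g(a)+g(b))/2$. Hence $\ERT(g)(\nu,t)=g(\nu(t-R))/2$, and the dual transform of that paper maps $\ERT(g)$ to $g/2$. Under the Fubini condition it would return $g$.

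\paragraph*{Hypothesis Testing.} Replacing an observed image $g$ with the image $\tilde g$ of Theorem \ref{thm:curved} leaves every statistic computed from the ERT or SERT unchanged. The fields with toroidal level sets in the simulations of \citet{meng2023} have curved points, so they admit such replacements.

\section{A Proof-of-Concept Example}\label{sec:example}

Let $d=2$, $R=2$, and $f(x)=(1-\max\{|x_1|,|x_2|\})_+$, where $t_+=\max\{t,0\}$. This pyramid is faceted, and the chambers are the four open quarter circles. Its level sets are the boundaries of the squares $[-r,r]^2$.

For a direction in the first quadrant, the Euler curve of the closed square jumps by one at $(-r,-r)$, and that of the open square jumps by one at $(r,r)$. Averaging these and integrating over $r$, we find that $\mu_C$ is the uniform probability measure $\mu$ on $\{(r,r):|r|\le1\}$ for the first and third quadrants. For the other two it is the uniform probability measure $\mu'$ on $\{(r,-r):|r|\le1\}$.

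Take $S_C$ closed in the first and third quadrants and open in the others. For $z\ne0$, the kernels of the first pair add up to $\one_{\{z_1z_2>0\}}$, and those of the second pair add up to $-1-\one_{\{z_1z_2>0\}}$. Eq.~\eqref{eq:inversion} therefore reads
\[
f(x)=(\mu-\mu')\big(\{z:\ (x_1-z_1)(x_2-z_2)>0\}\big).
\]
On $[-1,1]^2$ the right side is $1-\frac12|x_1-x_2|-\frac12|x_1+x_2|$, which is indeed $1-\max\{|x_1|,|x_2|\}$. The round cone $(1-\|x\|)_+$ behaves differently: each point with $0<\|x\|<1$ is curved, so Theorem \ref{thm:curved} applies there.

\section{Discussion}\label{sec:discussion}

Whether the ERT preserves the information in an image depends on the class of images under consideration. Piecewise-constant models and piecewise-affine models on polyhedral meshes are identifiable. The class of all definable $C^k$ images is not identifiable once $d\ge2$. Several questions are not settled here.
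\begin{enumerate}
\item Is there a nonzero planar image with vanishing ERT? The packing argument in Lemma \ref{lem:columns} needs level sets of dimension at least two. We also do not know whether the function in Theorem \ref{thm:null} can be taken nonnegative.
\item Is the ERT injective on piecewise-polynomial images of higher degree on polyhedral meshes? Such images usually have curved points, but the competitors produced by Theorem \ref{thm:curved} need not be piecewise polynomial.
\item How stable is the recovery of a piecewise-affine image on a fixed mesh? Our determination of $\mu_C$ uses analytic continuation and gives no estimate.
\end{enumerate}

\appendix

\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:inv}}\label{app:inv}

The Fourier transform of a compactly supported finite signed measure is entire. Its restriction to the line $\R\nu$ is the Fourier transform of the projection of the measure under $x\mapsto x\cdot\nu$. This gives the following fact, and with it the uniqueness statements in part (i).
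\begin{itemize}
\item[(U)] If the projections of such a measure vanish for a dense set of directions in a nonempty open subset of $\Sp^{d-1}$, then the measure is zero.
\end{itemize}

\paragraph*{Step 1: Polytopes.} Let $P$ be a nonempty compact intersection of finitely many half-spaces with normals in $A$. Each edge of $P$ is orthogonal to a hyperplane spanned by a subset of $A$. Hence all $\nu$ in a chamber $C$ are nonconstant on the edges and orient them in the same way. They therefore attain their minimum over $P$ at one vertex $v_C(P)$. By continuity, $\min_{z\in P}z\cdot\nu=v_C(P)\cdot\nu$ for all $\nu\in\overline C$. For these $\nu$, the number $\chi(P\cap\{x\cdot\nu\le\tau\})$ is $1$ if $v_C(P)\cdot\nu\le\tau$ and is $0$ otherwise.

Fix $x$, and consider the set of $\nu\in\Sp^{d-1}$ with $x\cdot\nu<\min_{z\in P}z\cdot\nu$. It is empty if $x\in P$. Otherwise it is a nonempty open convex subset of an open hemisphere, and has $\chi=(-1)^{d-1}$. Splitting it along the sets $S_C$ gives
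\[
\one_P(x)=1+(-1)^d\sum_C\kappa_C\big(x-v_C(P)\big).
\]
For a finite linear combination $\varphi=\sum_jk_j\one_{P_j}$ of such polytopes, put $\mu_C[\varphi]=\sum_jk_j\delta_{v_C(P_j)}$. By linearity,
\begin{align}
\int_{\{x\cdot\nu\le\tau\}}\varphi\,d\chi&=\mu_C[\varphi](\{x\cdot\nu\le\tau\})\qquad(\nu\in\overline C),\label{eq:polymass}\\
\varphi(x)&=\int\varphi\,d\chi+(-1)^d\sum_C\int\kappa_C(x-z)\,d\mu_C[\varphi](z).\label{eq:polyinv}
\end{align}
By Eq.~\eqref{eq:polymass} and (U), the measure $\mu_C[\varphi]$ depends only on $\varphi$.

A bounded $A$-polyhedral set is a disjoint union of relatively open faces of a hyperplane arrangement. By induction on dimension, its indicator is a combination of the above kind, with all $P_j$ in the closure of the set.

\paragraph*{Step 2: Integration over the Gray Levels.} For $s\ne0$, let
\[
\varphi_s=\tfrac12\big(\one_{\{f\ge s\}}+\one_{\{f>s\}}\big)-\one_{\{s<0\}}.
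\]
For $\fERT$ or $\cERT$, replace the mean by its first or second indicator; nothing else in the proof changes. Step 1 applies to $\varphi_s$, which is supported in $\supp f$ and vanishes for large $|s|$. We have
\[
f(x)=\int_\R\varphi_s(x)\,ds,\qquad\ERT(f)(H)=\int_\R\int_H\varphi_s\,d\chi\,ds .
\]
The jump at $\tau=z\cdot\nu$ of the left side of Eq.~\eqref{eq:polymass}, with $\varphi=\varphi_s$, is a definable function of $(s,z,\nu)$ with finitely many values. For fixed $(s,z)$, it equals $\mu_C[\varphi_s](\{z\})$ for all $\nu\in C$ outside finitely many hyperplanes. So $\mu_C[\varphi_s](\{z\})$ is the only value that the jump takes on a subset of $C$ with interior. It is therefore a definable function of $(s,z)$ with finitely many values, and it has finite support for each $s$.

By cell decomposition and monotonicity, for all but finitely many $s$ we have
\[
\mu_C[\varphi_s]=\sum_{j=1}^Nk_j\one_{I_j}(s)\,\delta_{z_j(s)}.
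\]
Here the $k_j$ are constants, the $I_j$ are bounded open intervals, and each $z_j:I_j\to\R^d$ is a bounded continuous definable curve that is constant or injective. Put
\begin{equation}\label{eq:curves}
\mu_C=\sum_{j=1}^Nk_j\,(z_j)_*(ds|_{I_j}).
\end{equation}
Integrating Eqs.~\eqref{eq:polymass} and \eqref{eq:polyinv} over $s$ gives Eqs.~\eqref{eq:mass} and \eqref{eq:inversion}. This proves (i).

\paragraph*{Step 3: Adding Piecewise-Constant Images.} Suppose that $h_1+f_1$ and $h_2+f_2$ have the same ERT. Let $A$ be the union of direction sets for $f_1$ and $f_2$. Put $h=h_2-h_1$, and now let $\mu_C$ denote the measure of $f_1$ minus the measure of $f_2$. Then
\begin{equation}\label{eq:h}
\int_{\{x\cdot\nu\le\tau\}}h\,d\chi=\mu_C(\{x\cdot\nu\le\tau\})\qquad(\nu\in\overline C).
\end{equation}
In particular, every $\mu_C$ has total mass $M:=\int h\,d\chi$.

We claim that $\mu_C$ has finite support. Let $\mu_C'$ be the part that comes from the injective curves in Eq.~\eqref{eq:curves}. Take $\nu\in C$ not orthogonal to any chord $z_j(s)-z_j(s')$ of these curves with $s\ne s'$ rational. Such $\nu$ are dense in $C$. The fibers of $z_j\cdot\nu$ are definable and contain no interval, so they are finite. Thus the projection of $\mu_C'$ has no atoms. On the other hand, the left side of Eq.~\eqref{eq:h} is a step function of $\tau$, so the projection of $\mu_C$ has finite support, and hence so does that of $\mu_C'$. The latter is therefore zero, and (U) gives $\mu_C'=0$.

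Fix $x$. Subtracting Eq.~\eqref{eq:h} at $\tau=x\cdot\nu$ from $M$ gives
\[
\int_{\{z:\,(x-z)\cdot\nu<0\}}h\,d\chi=\mu_C\big(\{z:(x-z)\cdot\nu<0\}\big)\qquad(\nu\in S_C).
\]
Both sides are definable functions of $\nu$ with finitely many values. Integrate them over $S_C$ with respect to $\chi$ and sum over $C$. An open hemisphere has $\chi=(-1)^{d-1}$, so the Fubini theorem and Eq.~\eqref{eq:inversion} yield
\[
(-1)^{d-1}\big(M-h(x)\big)=\sum_C\int\kappa_C(x-z)\,d\mu_C(z)=(-1)^d\big(f_1(x)-f_2(x)-M\big).
\]
Thus $h=f_1-f_2$, that is, $h_1+f_1=h_2+f_2$. The SERT determines the ERT, so (ii) follows. \qed

\subsection{Two Lemmas on Local Changes of an Image}

From now on $n=d-1\ge1$. We write points as $(x,y)\in\R^n\times\R$ and nonvertical hyperplanes as $\Pi_{m,c}=\{y=m\cdot x+c\}$.

\begin{lemma}\label{lem:vertical}
Let $Z=B\times[y_0,y_1]$, where $B$ is a closed ball. Let $g$ and $\tilde g$ be bounded, compactly supported definable functions that agree outside $Z$ and on $B\times\{y_0,y_1\}$. Assume that both are continuous and increasing on each vertical segment of $Z$. Put
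\[
\lD(m,c)=\int_\R\Big(\chi(Z\cap\Pi_{m,c}\cap\{\tilde g\ge s\})-\chi(Z\cap\Pi_{m,c}\cap\{g\ge s\})\Big)\,ds,
\]
and define $\uD(m,c)$ likewise with $>$ in place of $\ge$. Replacing $g$ with $\tilde g$ changes the pair $(\fERT,\cERT)$ by $(\lD(m,c),0)$ at $\{y\le m\cdot x+c\}$, by $(0,\uD(m,c))$ at $\{y\ge m\cdot x+c\}$, and by $(0,0)$ at half-spaces with vertical boundary.
\end{lemma}

\begin{proof}
If $\gamma$ is continuous and increasing on $[a,b]$, then $\chi(\{\gamma\ge s\})=\one_{\{\gamma(b)\ge s\}}$ and $\chi(\{\gamma>s\})=\one_{\{\gamma(a)>s\}}$. Apply this to the vertical fibers of $Z\cap H$. By the Fubini theorem, $\chi(Z\cap H\cap\{g\ge s\})$ is the Euler characteristic of the set of upper endpoints at which $g\ge s$. Similarly, $\chi(Z\cap H\cap\{g>s\})$ is that of the set of lower endpoints at which $g>s$. Endpoints in $B\times\{y_0,y_1\}$ contribute equally for $g$ and $\tilde g$. The remaining endpoints lie on $\Pi_{m,c}$. They are upper endpoints for the lower half-space and lower endpoints for the upper half-space. Now use Eq.~\eqref{eq:levels}.
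\end{proof}

\begin{lemma}\label{lem:count}
Let $B\subset\R^n$ be a closed ball and $Q\subset\inter B$ a compact set. Let $F_0,F_1$ be definable $C^1$ functions near $B$ that agree outside $Q$. Assume that each critical point of $F_j$ in $Q$ lies in $\inter Q$, has a neighborhood on which $F_j$ is $C^2$, is nondegenerate, and has value different from $c$. Let $\iota_j$ be the sum of the signs of $\det\Hess F_j$ over those with value less than $c$. Then
\begin{align*}
\chi(B\cap\{F_1\le c\})-\chi(B\cap\{F_0\le c\})&=\iota_1-\iota_0,\\
\chi(B\cap\{F_1<c\})-\chi(B\cap\{F_0<c\})&=(-1)^n(\iota_1-\iota_0).
\end{align*}
\end{lemma}

\begin{proof}
By additivity, the left sides do not change if we alter and extend both functions in the same way away from $Q$ and replace $B$ with $\R^n$. Using a semialgebraic cutoff, we may thus assume that both are definable $C^1$ functions on $\R^n$, equal to $\|x\|^2$ far away.

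Suppose first that $c$ is a regular value of both. Then $\{F_j\le c\}$ is a compact manifold with boundary, along which $\nabla F_j$ points outward. By the Poincar\'e--Hopf theorem, its Euler characteristic is the Brouwer degree of $\nabla F_j$ on $\{F_j<c\}$ at $0$. The zeros in $Q$ contribute $\iota_j$. The other zeros form a compact set near which $F_0=F_1$, so they contribute equally. This gives the first identity. The second follows because, by Poincar\'e--Lefschetz duality, $\chi(\{F_j<c\})=(-1)^n\chi(\{F_j\le c\})$.

For general $c$ and small $\epsilon>0$, the values $c\pm\epsilon$ are regular and give the same $\iota_j$. The function $t\mapsto\chi(\{F_j=t\})$ is constant on $(c,c+\epsilon]$ and on $[c-\epsilon,c)$. Hence $\{c<F_j\le c+\epsilon\}$ and $\{c-\epsilon\le F_j<c\}$ have $\chi=0$, and the identities at $c$ follow from those at $c\pm\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:curved}}\label{app:curved}

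\paragraph*{Step 1: The Dual Function.} Choose affine coordinates with $p=0$ and $\nabla g(0)=(0,1)$. Near $0$, the tangent hyperplane of the level set through $(x,y)$ is $\Pi_{m,c}$, where
\[
(m,c)=\Phi(x,y),\qquad m=-g_x/g_y,\quad c=y-m\cdot x .
\]
The matrix $D\Phi(0)$ is block triangular with diagonal blocks $-g_{xx}(0)$ and $1$. Thus a regular $C^2$ point is curved exactly when the tangent hyperplane map has invertible differential there.

After a linear change of $x$ and a shear, we may assume that $g_{xy}(0)=0$ and $g_{xx}(0)=-J$, where $J=\diag(J_1,\dots,J_n)$ and $J_i=\pm1$. Statement (i) is invariant under $g\mapsto-g$, so we may also assume $J_1=1$. Then $D\Phi(0)=\bar J:=\diag(J,1)$. Let $\Psi$ be the local inverse of $\Phi$ on an open ball $\mathcal N$ about $0$. We take $\mathcal N$ so small that $\|D\Psi-\bar J\|\le\frac14$ on $\mathcal N$, that $g_y>0$ on $\Psi(\mathcal N)$, and that $\Psi(\mathcal N)\subseteq U$.

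Put $u=g\circ\Psi$. Since $du=g_y\,(dy-m\cdot dx)=g_y\,(dc+x\cdot dm)$, we have $u_c=g_y\circ\Psi$ and $u_m=u_c\,x$. In particular, $u$ is definable and $C^2$, with $\nabla u(0)=(0,1)$, $u_{mm}(0)=J$ and $u_{mc}(0)=0$.

Conversely, for any $C^2$ function $v(m,c)$ with $v_c>0$, define
\[
\Psi_v(m,c)=(x,\ c+m\cdot x),\qquad x=v_m/v_c .
\]
Then $\Psi_u=\Psi$, and $dv=v_c\,(dy-m\cdot dx)$ for $(x,y)=\Psi_v(m,c)$. Where $\Psi_v$ is a local diffeomorphism, $v\circ\Psi_v^{-1}$ therefore has gradient $v_c\,(-m,1)$. So it is $C^2$, and $\Pi_{m,c}$ is tangent to its level set at $\Psi_v(m,c)$. Along this level set $y=f(x)$ we have $\nabla f=m$ and $dc=-x\cdot dm$. Hence
\begin{equation}\label{eq:hess}
(\Hess f)\,\big(\partial_mx-(\partial_cx)\,x^{\top}\big)=I .
\end{equation}

\paragraph*{Step 2: Splitting One Contact into Three.} Write $(m,c)=(m_1,w)$ with $w=(m_2,\dots,m_n,c)$. For small $\epsilon>0$, put $\delta(w)=\epsilon^2-\|w\|^2$, and let $V=\{|m_1|\le\delta(w)\}$. This is a convex body in $\mathcal N$ that shrinks to $0$ with $\epsilon$. Define
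\begin{equation}\label{eq:sheets}
u_0=u,\qquad u_1=u-\tfrac13(m_1+\delta)^2,\qquad u_3=u-\tfrac13(m_1-\delta)^2,\qquad u_2=u_1+u_3-u_0 .
\end{equation}
Where $m_1=-\delta$, the pairs $(u_0,u_1)$ and $(u_2,u_3)$ have equal values and gradients. Where $m_1=\delta$, the same is true of $(u_1,u_2)$ and $(u_3,u_0)$.

Cut $V$ into three closed pieces, and map each of them bijectively onto $V$ by
\[
\pi(z_1,w)=
\begin{cases}
(3z_1+2\delta,\ w)&\text{on }V_1=\{-\delta\le z_1\le-\delta/3\},\\
(-3z_1,\ w)&\text{on }V_2=\{-\delta/3\le z_1\le\delta/3\},\\
(3z_1-2\delta,\ w)&\text{on }V_3=\{\delta/3\le z_1\le\delta\}.
\end{cases}
\]
Let $\pi$ be the identity on $V_0=\mathcal N\setminus\inter V$. Then $\pi$ is continuous. On $V_i$, for $i=0,1,2,3$, put
\[
\tilde\Psi=\Psi_{u_i}\circ\pi,\qquad\tilde u=u_i\circ\pi .
\]
By the matching conditions, $\tilde\Psi$, $\tilde u$ and the piecewise defined function $(\partial_cu_i)\circ\pi$ are continuous on $\mathcal N$.

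Let $\epsilon\to0$. On $V$ we have $m_1\pm\delta=O(\epsilon^2)$ and $\nabla\delta=O(\epsilon)$. So the gradient of $(m_1\pm\delta)^2$ tends to zero and its Hessian tends to $\diag(2,0,\dots,0)$, uniformly on $V$. It follows that, uniformly on $V$,
\begin{equation}\label{eq:limit}
\nabla u_i\to(0,1),\qquad D\Psi_{u_i}\to\diag(\lambda_i,J_2,\dots,J_n,1),\qquad(\lambda_0,\lambda_1,\lambda_2,\lambda_3)=\big(1,\tfrac13,-\tfrac13,\tfrac13\big).
\end{equation}
Also $D\pi\to\diag(1/\lambda_i,1,\dots,1)$ on $V_i$. Therefore $D\tilde\Psi\to\bar J$ uniformly on $V_1$, $V_2$ and $V_3$. A segment meets the semialgebraic pieces $V_i$ in finitely many intervals. Thus, for small $\epsilon$, the map $\tilde\Psi-\bar J$ is $\frac12$-Lipschitz on $\mathcal N$, and $\tilde\Psi$ is a bi-Lipschitz embedding. The embeddings $\tilde\Psi$ and $\Psi$ agree on $\partial V$, so $\tilde\Psi(V)=\Psi(V)$ by the Jordan--Brouwer theorem and invariance of domain.

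Define $\tilde g=\tilde u\circ\tilde\Psi^{-1}$ on $\Psi(\mathcal N)$ and $\tilde g=g$ elsewhere. This is an image, and it equals $g$ outside $\Psi(V)$. Near any point of $\Psi(\mathcal N)$, it is pieced together from finitely many $C^2$ functions $u_i\circ\Psi_{u_i}^{-1}$ with the same value and gradient at that point. Hence $\tilde g$ is $C^1$ on $\Psi(\mathcal N)$, with $\tilde g_y>0$, and its tangent hyperplane at $\tilde\Psi(z)$ is $\Pi_{\pi(z)}$. Since $\pi$ is not injective and $\Phi$ is, we have $\tilde g\ne g$. On $\Psi(V)$, the values and gradients of both images tend to those of $g$ at $0$. So $\|\tilde g-g\|_{C^1}\to0$.

\paragraph*{Step 3: Equality of the Transforms.} Choose a cylinder $Z=B\times[y_0,y_1]\subset\Psi(\mathcal N)$ around $0$ and an open interval $I\ni g(0)$ such that $g$ lies below $I$ on the bottom of $Z$ and above $I$ on the top. For small $\epsilon$, we have $\Psi(V)\subset\inter Z$, and both images map $\Psi(V)$ into $I$. Lemma \ref{lem:vertical} applies, and only the levels $s\in I$ contribute to $\lD$ and $\uD$. We also see that $g$ and $\tilde g$ take the same values on each vertical segment of $Z$.

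For $s\in I$, the level sets of $g$ and $\tilde g$ in $Z$ are graphs of $C^1$ functions $f_s$ and $\tilde f_s$ over $B$. These agree outside the compact set
\[
Q_s=\{x:(x,f_s(x))\in\Psi(V)\}=\{x:(x,\tilde f_s(x))\in\Psi(V)\}.
\]
Fix any $(m,c)\in\R^d$, and put $F_0=f_s-m\cdot x$ and $F_1=\tilde f_s-m\cdot x$. Projection to $B$ identifies $Z\cap\Pi_{m,c}\cap\{g\ge s\}$ with $B\cap\{F_0\le c\}$ minus its subset $B\cap\{m\cdot x+c>y_1\}$. The same holds for $\tilde g$ and $F_1$, and with strict inequalities. So the integrands of $\lD(m,c)$ and $\uD(m,c)$ are the two differences in Lemma \ref{lem:count}.

A critical point of $F_0$ or $F_1$ with value $c'$ corresponds to a point where $\Pi_{m,c'}$ is tangent to the level set. Those in $Q_s$ therefore come from the solutions of
\[
u_i(m,c')=s,\qquad(m,c')\in V,
\]
with $i=0$ for $F_0$ and $i=1,2,3$ for $F_1$. At most two values $c'$ satisfy $(m,c')\in\partial V$. After discarding finitely many $s$, all solutions thus have $(m,c')\in\inter V$ and $c'\ne c$. Each of them then gives a separate critical point in $\inter Q_s$, near which the function is $C^2$. By Eqs.~\eqref{eq:hess} and \eqref{eq:limit}, this point is nondegenerate, and its Hessian determinant has the sign of $\lambda_i\det J$. The smallness of $\epsilon$ needed here does not depend on $(m,c)$ or $s$.

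Let $L$ be the interval $\{c'\le c:(m,c')\in V\}$, and let $N_i(s)$ be the number of $c'\in L$ with $u_i(m,c')=s$. Since $\partial_cu_i>0$, we have $\int N_i\,ds=\int_L\partial_cu_i\,dc'$. Lemma \ref{lem:count} gives $\uD=(-1)^n\lD$ and
\begin{equation}\label{eq:trace}
\lD(m,c)=\det J\int(N_1-N_2+N_3-N_0)\,ds=\det J\int_L\partial_c(u_1-u_2+u_3-u_0)\,dc' .
\end{equation}
This is zero by Eq.~\eqref{eq:sheets}. Lemma \ref{lem:vertical} now proves (i).

\paragraph*{Step 4: Existence of Curved Points.} Let $g\ne0$ be a $C^1$ image. We may assume $\max g>0$. On the set of regular points, consider the definable map $z\mapsto(\nu,z\cdot\nu)$, where $\nu=-\nabla g(z)/\|\nabla g(z)\|$. For a regular value $s\in(0,\max g)$, its image contains the graph of the support function of $\{g\ge s\}$ over $\Sp^{d-1}$. These support functions decrease strictly with $s$, so the image has dimension $d$.

The function $g$ is $C^2$ outside a closed definable set of dimension less than $d$, and definable maps do not raise dimension. Hence the image of the regular $C^2$ points has interior. By Sard's theorem, the differential is invertible at one of them. By Step 1 that point is curved, which proves (ii).

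\paragraph*{Step 5: Smoother Pairs.} Let $g(z)=(1-\|z\|^2)_+^{k+1}$. Take the coordinates of Step 1 at a point with $0<\|z\|<1$, where $J$ is the identity, and fix a small $\epsilon$. Let $e\ne0$ be a semialgebraic $C^{k+2}$ function supported in $\inter V$. For small $\theta>0$, the map $\Psi_{u+\theta e}$ is a $C^{k+1}$ diffeomorphism onto $\Psi(\mathcal N)$, as in Step 2. So $(u+\theta e)\circ\Psi_{u+\theta e}^{-1}$ defines a $C^k$ modification $g_e$ of $g$ with values in $[0,1]$. Step 3 applies with the single function $u+\theta e$ in place of $u_1,u_2,u_3$. Eq.~\eqref{eq:trace} becomes $\lD=\theta e$, and $\uD=(-1)^n\theta e$. In particular, $g_e\ne g$.

Choose $a\in\R^n$ so that $g$ and its translate by $(a,0)$ have disjoint supports. Take $\supp e$ so close to $0$ that $e'(m,c)=e(m,c-m\cdot a)$ is also supported in $\inter V$, and use the same $\theta$ for $e$ and $e'$. The functions
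\[
g_e(x,y)+g(x-a,y)\qquad\text{and}\qquad g(x,y)+g_{e'}(x-a,y)
\]
are distinct. Each is a modification of $g(x,y)+g(x-a,y)$ with $\lD=\theta e$ and $\uD=(-1)^n\theta e$. By Lemma \ref{lem:vertical}, they have the same transforms. An affine contraction moves both into $\D$, which proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:null}}\label{app:null}

We work in $\R^3$ until the last step. The plan is to build an image whose ERT vanishes near every plane that misses the interior of a tetrahedron, and then to cancel the rest of the transform by local modifications.

\paragraph*{Differences of Convex Functions.} On a ball, call a function $f$ \emph{semiconvex} if it is semialgebraic and Lipschitz and $f(z)+C\|z\|^2$ is convex for some $C$. The last condition means that $f(z+h)+f(z-h)-2f(z)\ge-2C\|h\|^2$. Call a function on $\R^3$ \emph{d.c.} if on each ball it is a difference of two semiconvex functions.

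Let $f_1,\dots,f_k$ be semiconvex, and let $\Theta(z,t_1,\dots,t_k)$ be semialgebraic and $C^2$ near a compact convex set containing their joint graph. If $\Theta$ is nondecreasing in each $t_j$, Taylor's formula applied to second differences shows that $\Theta(z,f_1,\dots,f_k)$ is semiconvex. For general $\Theta$, adding and subtracting a large multiple of $\sum_jf_j$ writes it as a difference of semiconvex functions. In addition,
\[
\max\{f_1-f_2,\,f_3-f_4\}=\max\{f_1+f_4,\,f_3+f_2\}-(f_2+f_4).
\]
So the d.c.\ functions are closed under linear combinations, products, maxima, minima, and quotients with positive denominator. Multiplying by a nonnegative semialgebraic $C^2$ cutoff, we also see that a d.c.\ function with compact support in an open set is a difference of two semiconvex functions with compact support in that set.

\begin{lemma}\label{lem:columns}
Let $g$ be a continuous, compactly supported semialgebraic function on $\R^2\times\R$. Suppose that $g(x,y)=y+\mathrm{const}$ on an open set $\Omega$ containing $\{0\}\times(-\ell,\ell)$. Let $e(m,c)$ be a d.c.\ function with compact support in $\R^2\times(-\ell,\ell)$. Then there is a continuous semialgebraic $\tilde g$, equal to $g$ outside a compact subset of $\Omega$, such that
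\[
\ERT(\tilde g)(H)-\ERT(g)(H)=
\begin{cases}
e(m,c)&\text{if }\partial H=\Pi_{m,c},\\
0&\text{if $\partial H$ is vertical.}
\end{cases}
\]
\end{lemma}

\begin{proof}
The additive constant does not affect $\lD$ and $\uD$, so we omit it.

\emph{Profiles.} Write $e=e_+-e_-$, where $e_\pm$ are semiconvex with compact support in $\{|c|<r\}$ for some $r<\ell$. Choose $\Lambda$ so large that
\[
W_0(m,c)=\Lambda(r^2-c^2)+\tfrac12\big(\sqrt{1+\|m\|^2}-1\big)
\]
exceeds $\|m\|$ on $\supp e_+\cup\supp e_-$. The set $E=\{W_0\ge\|m\|\}$ is compact. For small $\theta>0$, put $W_\pm=W_0+\theta e_\pm$ and
\[
w_\pm=(W_\pm-\|m\|)_+=(W_0-\|m\|)_++\theta e_\pm .
\]
The functions $w_\pm$ are nonnegative and Lipschitz. They vanish if $|c|\ge r$ or $\|m\|\ge M$, for a suitable $M$, and $w_+-w_-=\theta e$. The second term of $W_0$ is strongly convex in $m$ on bounded sets. We may therefore fix $\theta$, and then $\kappa,\Lambda'>0$, so that on a ball containing $E$ in its interior
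\begin{equation}\label{eq:convex}
W_\pm-\kappa\|m\|^2+\Lambda'c^2\ \text{ is convex, and }W_\pm\text{ is $\Lambda'$-Lipschitz.}
\end{equation}

\emph{Concavity.} Let $(W,w)$ be one of the pairs $(W_\pm,w_\pm)$. For $x_0\in\R^2$ and $b>0$, define
\[
u^0=c+m\cdot x_0+b\|m\|,\qquad u^1=c+m\cdot x_0+bW,\qquad u=\max\{u^0,u^1\}=u^0+bw .
\]
Let $B$ be the closed disc with center $x_0$ and radius $b$. We require $\|x_0\|+b\le\epsilon$, where $\epsilon>0$ is small in terms of the data fixed so far. Then $Z=B\times[-r,r]\subset\Omega$, and $u(m,\cdot)$ is an increasing bijection of $\R$. Let $c_s(m)$ be the solution of $u(m,c)=s$. We claim that the continuous function $c_s$ is concave.

It suffices to check this locally. The solution $c^0(m)$ of $u^0=s$ is concave, and $c_s=c^0$ near points of the graph where $u^1<u^0$. The other points of the graph lie in $E$. Near them, $c_s=\min\{c^0,c^1\}$, where $c^1$ is the local solution of $u^1=s$. The increment $(\delta m,\delta c)$ between two points of the graph of $c^1$ satisfies
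\[
|\delta c|\le\|x_0\|\,\|\delta m\|+b\Lambda'\big(\|\delta m\|+|\delta c|\big).
\]
For small $\epsilon$, this gives $\Lambda'(\delta c)^2\le\kappa\|\delta m\|^2$. By Eq.~\eqref{eq:convex}, $u^1$ is convex along the chord between the two points. So $u^1\le s$ on the chord, which therefore lies below the graph. Thus $c^1$ is concave, and the claim follows.

\emph{One column.} For $x\in B$ and $y\in\R$, put
\[
G(x,y)=\inf_mu(m,\,y-m\cdot x)=y+\inf_m\Big(b\|m\|-m\cdot(x-x_0)+b\,w(m,\,y-m\cdot x)\Big).
\]
The last bracket is nonnegative, and it is nondecreasing along rays for $\|m\|\ge M$. So the infimum may be taken over $\|m\|\le M$. Hence $G$ is continuous, semialgebraic, and strictly increasing in $y$. Taking $m=0$ shows that $G=y$ for $|y|\ge r$. Taking $m=M(x-x_0)/b$ shows that $G=y$ for $x\in\partial B$. We may therefore replace $g$ with $G$ on $Z$. The result is continuous, and Lemma \ref{lem:vertical} applies.

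Let $F_s(x)=\sup_m(m\cdot x+c_s(m))$. For $x\in B$, the inequality $G(x,y)\ge s$ is equivalent to $y\ge F_s(x)$, and likewise for the strict inequalities. The convex function $F_s$ is continuous on $B$, its graph being a level set of $G$. It equals $+\infty$ outside $B$, because $c_s=c^0$ for $\|m\|\ge M$. Since $c_s$ is concave, Fenchel duality gives
\[
\min_{x\in B}\big(F_s(x)-m\cdot x\big)=c_s(m).
\]
Thus $\{x\in B:G(x,m\cdot x+c)\ge s\}$ is compact and convex, and it is nonempty exactly when $u(m,c)\ge s$. The set $\{x\in\inter B:G(x,m\cdot x+c)>s\}$ is open and convex in $\R^2$, and it is nonempty exactly when $u(m,c)>s$. Each has $\chi=1$ when nonempty. The same statements hold for the unmodified function $y$, with $u^0$ in place of $u$. Points with $x\in\partial B$ or $|y|>r$ contribute equally for both functions. Integrating over $s$, we obtain $\lD=\uD=u-u^0=bw$.

By Lemma \ref{lem:vertical}, a column built from $w_+$ changes the ERT by $\frac b2w_+(m,c)$ at both half-spaces bounded by $\Pi_{m,c}$, and by $0$ at vertical ones. For the opposite sign, build $G$ from the profile $W_-(m,-c)$ and the center $-x_0$, and insert $-G(-x,-y)$ on $Z$. The point reflection maps $\Pi_{m,c}$ to $\Pi_{m,-c}$, and the averaged integral is homogeneous. So this column changes the ERT by $-\frac b2w_-(m,c)$.

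\emph{Many columns.} These changes do not depend on $x_0$. Put $b=2/(N\theta)$. A planar disc of radius $\epsilon$ contains on the order of $N^2$ disjoint closed discs of radius $b$, so for large $N$ it contains $2N$ of them. Insert $N$ columns of each sign over these discs. By additivity, the total change is $\frac{Nb}2(w_+-w_-)=e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
\emph{Step 1: Convex bumps.} Let $K,L\subset\R^3$ be nonempty compact convex semialgebraic sets with $L\subset\inter K$, and let $h_K,h_L$ be their support functions. Put
\[
\gamma_{K,L}(\nu,\tau)=\min\Big\{1,\ \frac{(h_K(\nu)-\tau)_+}{h_K(\nu)-h_L(\nu)}\Big\},\qquad g_{K,L}(z)=\min_{\nu\in\Sp^2}\gamma_{K,L}(\nu,z\cdot\nu).
\]
The function $g_{K,L}$ is continuous and semialgebraic, with support $K$. For $0<s<1$, we have $\{g_{K,L}\ge s\}=K_s:=(1-s)K+sL$ and $\{g_{K,L}>s\}=\inter K_s$.

Let $H=\{z\cdot\nu\le\tau\}$. Then $\chi(K_s\cap H)$ is $1$ if $K_s$ meets $H$, and $\chi(\inter K_s\cap H)$ is $-1$ if $K_s\subset H$; each is $0$ otherwise. Their sum is the indicator of the condition $-h_{K_s}(-\nu)\le\tau<h_{K_s}(\nu)$. Integration over $s$ gives
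\begin{equation}\label{eq:bump}
\ERT(g_{K,L})(H)=\tfrac12\min\big\{\gamma_{K,L}(\nu,\tau),\ \gamma_{K,L}(-\nu,-\tau)\big\}.
\end{equation}
This depends only on the plane $\partial H$.

\emph{Step 2: Four segments.} Let $\mathcal T$ be a regular tetrahedron with vertices $v_1,\dots,v_4$ on the unit sphere. Its inradius is $\frac13$. Let $O_i\subset\inter\mathcal T$ be the open ball of radius $\frac1{12}$ about $-v_i/4$.

For any choice of $q_i\in O_i$, each plane that meets $\inter\mathcal T$ strictly separates $v_i$ from $q_i$ for some $i$. Indeed, write the plane as $\{z\cdot\nu=\tau\}$ with $\|\nu\|=1$ and $\tau\ge0$, and choose $i$ to maximize $v_i\cdot\nu$. Then $v_i\cdot\nu>\tau$. Also $v_i\cdot\nu\ge\frac13$, so $q_i\cdot\nu<0\le\tau$.

Choose $p_i\in O_i$ in general position, so that the segments $[v_i,p_i]$ are pairwise disjoint.

\emph{Step 3: Three bumps at each vertex.} Fix $i$, and write $v=v_i$ and $p=p_i$. On the compact set $\Sigma=\{\nu\in\Sp^2:v\cdot\nu=h_{\mathcal T}(\nu)\}$, we have $(v-z)\cdot\nu>0$ for every $z\in\inter\mathcal T$. Choose $p'\in\inter\mathcal T$ off the line through $v$ and $p$, and put
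\[
\alpha=(v-p)\cdot\nu,\qquad\alpha'=(v-p')\cdot\nu .
\]
We take $p'$ so close to $p$ that $\frac12<\alpha/\alpha'<2$ on $\Sigma$, and that the four triangles $\conv\{v,p,p'\}$ are pairwise disjoint. Define
\[
L_1=\{p\},\qquad L_3=\{p'\},\qquad L_2=\conv\big\{v+\lambda^2(p-v)+(1-\lambda)^2(p'-v):\ \tfrac13\le\lambda\le\tfrac23\big\}.
\]
These compact sets lie in the triangle and in $\inter\mathcal T$, and their radial projections from $v$ are pairwise disjoint. For small $\eta>0$, put
\[
K_j=\conv\big(\{v\}\cup(L_j+[-\eta,\eta]^3)\big),\qquad j=1,2,3 .
\]
Then $K_j\setminus\{v\}\subset\inter\mathcal T$, the three bodies meet only at $v$, and bodies at different vertices are disjoint. Let $g_0$ be the sum, over the four vertices, of
\[
g_{K_1,L_1}-g_{K_2,L_2}+g_{K_3,L_3}.
\]
The twelve bumps are nonzero on disjoint sets. So $e_0:=\ERT(g_0)$ is the corresponding signed sum of the functions in Eq.~\eqref{eq:bump}. We regard it as a continuous function on the space of planes.

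We claim that $e_0$ vanishes near every plane that misses $\inter\mathcal T$. Write such a plane as $\{z\cdot\nu_0=\tau_0\}$ with $\tau_0\ge h_{\mathcal T}(\nu_0)$. If it does not contain the vertex $v$, it misses the three bodies at $v$, and they contribute nothing at nearby planes. If it contains $v$, then $\nu_0\in\Sigma$. For $(\nu,\tau)$ near $(\nu_0,\tau_0)$, we then have $h_{K_j}(\nu)=v\cdot\nu$ and $\gamma_{K_j,L_j}(-\nu,-\tau)=1$. So the $j$th bump has transform
\[
\frac12\cdot\frac{(v\cdot\nu-\tau)_+}{v\cdot\nu-h_{L_j}(\nu)} .
\]
The denominator $v\cdot\nu-h_{L_j}(\nu)$ is $\alpha$ for $j=1$ and $\alpha'$ for $j=3$. For $j=2$, it is
\[
\min_{1/3\le\lambda\le2/3}\big(\lambda^2\alpha+(1-\lambda)^2\alpha'\big)=\frac{\alpha\alpha'}{\alpha+\alpha'},
\]
because the unconstrained minimizer $\alpha'/(\alpha+\alpha')$ lies in $[\frac13,\frac23]$. Since $\frac1\alpha-\frac{\alpha+\alpha'}{\alpha\alpha'}+\frac1{\alpha'}=0$, the three contributions cancel. This proves the claim. Hence $\supp e_0$ is a compact set of planes that meet $\inter\mathcal T$.

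\emph{Step 4: Cancelling the remainder.} At the vertex $v_i$, the body $K_1$ is a polytope. Choose a facet of it that contains $v_i$, and let $\Omega_i$ be the interior of the pyramid over this facet with apex $p_i$. Then $g_0=g_{K_1,L_1}$ is affine on $\Omega_i$. Choose $q_i\in\Omega_i\cap O_i$. The open segment $(v_i,q_i)$ lies in $\Omega_i$, and $g_0(v_i)=0<g_0(q_i)$. So there are affine coordinates in which this segment is $\{0\}\times(-\ell,\ell)$ and $g_0=y+\mathrm{const}$ on $\Omega_i$. In these coordinates, the planes that strictly separate $v_i$ from $q_i$ are the $\Pi_{m,c}$ with $|c|<\ell$.

For a plane $\{z\cdot\nu=\tau\}$ with $\|\nu\|=1$, put
\[
\omega_i=\big((v_i\cdot\nu-\tau)(\tau-q_i\cdot\nu)-\beta\big)_+ .
\]
By Step 2 and compactness, we can choose $\beta,\beta'>0$ with $\sum_i\omega_i\ge\beta'$ on $\supp e_0$. The functions
\[
e_i=\frac{\omega_i\,e_0}{\max\{\beta',\sum_j\omega_j\}}
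\]
add up to $e_0$. Each $e_i$ has compact support in the set of planes that strictly separate $v_i$ from $q_i$.

Moreover, $e_i$ is d.c.\ in the coordinates $(m,c)$ attached to the $i$th segment. Indeed, $\Pi_{m,c}$ has an equation $z\cdot\xi=\tau$ in which $(\xi,\tau)$ is an affine function of $(m,c)$ and $\xi\ne0$. The formula for $\gamma_{K,L}$ is invariant under positive scaling of $(\nu,\tau)$, and support functions are convex. So $e_0$, the $\omega_j$ and $e_i$ are obtained from convex or smooth semialgebraic functions by the operations that preserve the d.c.\ property.

Apply Lemma \ref{lem:columns} to $-e_i$ in each of the four disjoint sets $\Omega_i$. The resulting function $\rho$ is continuous, semialgebraic and compactly supported, and its ERT is $e_0-\sum_ie_i=0$. It equals $1$ on each set $L_3$ and $-1$ on each set $L_2$, so it is not zero.

\emph{Step 5: Higher dimensions.} Let $d=2+k$ with $k\ge2$. Translate $\rho$ so that it is supported in $\{(x,r)\in\R^2\times\R:r>0\}$, and put $\hat\rho(x,z)=\rho(x,\|z\|)$ for $z\in\R^k$. This function is continuous, semialgebraic, compactly supported and nonzero.

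Let $H=\{x\cdot\xi+z\cdot\zeta\le\tau\}$, and define half-spaces of $\R^3$ by $H_\pm=\{x\cdot\xi\pm r\|\zeta\|\le\tau\}$. For $r>0$, the sphere $\{x\}\times\{\|z\|=r\}$ meets $H$ in the empty set, a closed cap (possibly a point), or the whole sphere. The Euler characteristic of the intersection is $\one_{H_-}(x,r)+(-1)^{k-1}\one_{H_+}(x,r)$. Applying the Fubini theorem at each level in Eq.~\eqref{eq:levels}, we get
\[
\int_H\hat\rho\,[d\chi]=\int_{H_-}\rho\,[d\chi]+(-1)^{k-1}\int_{H_+}\rho\,[d\chi]=0 .
\]
A translation and a dilation move the support into any given ball. This proves (i).

For (ii), choose infinitely many disjoint closed balls inside the open ball of radius $R$, all disjoint from $\supp g$. Put a function from (i) in each of them. By additivity and homogeneity, adding a finite linear combination of these functions to $g$ does not change the ERT.
\end{proof}

\end{document}
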